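\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ut}{\underline{t}}
\newcommand{\bs}{\mathbf{s}}

\title{Model-free Reinforcement Learning for Controlled Diffusions:\\ A Near-Optimal Rollout Complexity Independent of the Policy Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

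\begin{document}
\maketitle

\begin{abstract}
We study policy optimization for a controlled diffusion with unknown coefficients when only the sampled states and the total cost of each rollout are observed. Bo, Huang and Wang obtained asymptotic stationarity for a method based on the stochastic maximum principle. Their method replays every noise path at least once per policy parameter, and their theorem assumes that the errors of a learned Hamiltonian gradient are summable. We give an algorithm that converges almost surely with no such assumption and runs each noise path $2(d+l+2)$ times, where $d$ and $l$ are the state and action dimensions. It finds an $\epsilon$-stationary policy with $O(\epsilon^{-3})$ rollouts if the initial state has six moments, and with $O(\epsilon^{-7/2})$ rollouts if it has four. The constants depend neither on the number of policy parameters nor on the number of time steps. The volatility may be controlled and degenerate. We also prove that a guarantee uniform in the number of parameters requires $\Omega(\epsilon^{-3}/\log(1/\epsilon))$ rollouts, for every algorithm and even for deterministic systems with exact observations.
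\end{abstract}

\section{Introduction}

Many controlled systems can be simulated although their equations are not available. A model-free agent then has to improve a policy $u^\psi$, $\psi\in\R^p$, from rollouts alone. In continuous time two quantities threaten to make this expensive. The number $p$ of parameters is large for expressive policies, and the number $K$ of time steps must grow with the required accuracy. The difficulty is greatest when a rollout reports a single total cost, which does not say which actions were responsible for it.

Bo et al.~\cite{BHW} approach this problem through the stochastic maximum principle (SMP). They fit a critic to the action gradient of the Hamiltonian and insert it into a gradient scheme for the expected cost $\J(\psi)$. Their main result \cite[Theorem 4.3]{BHW} states that $\J(\psi^n)$ converges and $\nabla\J(\psi^n)\to0$, provided that $\kappa_n\to0$, $\sum_n\kappa_n=\infty$ and
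\begin{align}\label{eq:BHW}
\sum_n\kappa_n\left(L_n+\delta_n^2\right)<\infty .
\end{align}
Here $\kappa_n$ is the learning rate, $\delta_n$ is a finite-difference step and $L_n$ is the residual $L^2$ loss of the critic. Condition \eqref{eq:BHW} asks the critic to approximate an unknown function arbitrarily well. The sampling error is handled by taking sufficiently many trajectories, and the number of rollouts is not bounded. In this paper we remove \eqref{eq:BHW} and determine, up to a logarithm, how many rollouts are needed uniformly in $p$ and $K$.

\subsection{Literature Review}

The SMP for diffusions with controlled volatility was established in general form by Peng~\cite{Peng}. Most continuous-time reinforcement learning (RL) methods start instead from dynamic programming, as do the $q$-learning of Jia and Zhou~\cite{JZ} and the deterministic policy gradient of Cheng et al.~\cite{CGZ}. Recent convergence analyses include Mou~\cite{Mou}, who exploits ellipticity, and Ma et al.~\cite{MWZZ}, who treat unknown drifts and running rewards. For uniformly elliptic entropy-regularized problems, Hernandez et al.~\cite{HQZZ} prove convergence to a neighborhood of the optimum whose size depends on critic and regression errors. Like \cite{BHW}, we aim at stationarity and assume no ellipticity, convexity or regularization.

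Rates for our problem can be obtained by treating $\J$ as a black box and replaying the noise, a device introduced in policy search by Ng and Jordan~\cite{NJ}. This costs $O(p\epsilon^{-4})$ evaluations with the method of Ghadimi and Lan~\cite{GL}, and $O(p\epsilon^{-3})$ with the variance reduction of Fang et al.~\cite{FLLZ}. Lower bounds that grow with $p$ are known for black-box models \cite{XY,ZWZ}. Spectral assumptions on the Hessian can weaken the dependence on $p$ \cite{YCC}, but in our setting the Hessian may have trace of order $p$. Exploration in action space trades $p$ for the number of time steps; see Vemula et al.~\cite{VSB}. Variance-reduced likelihood-ratio methods reach the order $\epsilon^{-3}$ for randomized policies in discrete time \cite{XGG,PPMHR}. Their constants involve the score of the trajectory, and Munos~\cite{Munos} showed that the variance of such estimators can diverge as the time step vanishes. For a general stochastic gradient oracle with mean-square smoothness, $\epsilon^{-3}$ is the optimal order by Arjevani et al.~\cite{ACDFSW}.

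Several of our ingredients have precedents. Pfrommer et al.~\cite{PSWMT} analyze trajectory optimization with linearizations estimated from perturbed rollouts, for deterministic dynamics and known costs. Writing an unobserved response as a combination of measured ones is the idea of Willems et al.~\cite{WRMD}. Random search with directions shaped by a Jacobian or another known geometry appears in \cite{SK,HTGA}. Our outer iteration is the recursive momentum of Cutkosky and Orabona~\cite{CO}, in the normalized form studied under weak moment conditions in \cite{HLSD,FSCR}. The lower bound follows the chain paradigm of Carmon et al.~\cite{CDHS}. Multiplying the length of a chain by the information cost of one link is also the strategy of \cite{ZWZ,XY}. We separate the links with error-correcting codes, as Rubinstein~\cite{Rub} does for fixed points, and we bound the information in a linear measurement by a Gaussian channel, as in Price and Woodruff~\cite{PW}.

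\subsection{Our Contributions}

Our first contribution is a gradient estimator whose second moment is bounded uniformly in $p$ and $K$ (Proposition~\ref{prop:est}). We show that $d+l$ replays with random action perturbations determine the whole $d\times p$ state sensitivity at all grid times, with no controllability assumption. One further replay, in a direction whitened by the Gram matrix of this sensitivity, gives a nearly unbiased estimate of the gradient.

Our second contribution is Theorem~\ref{thm:main}. For a new algorithm in the same observation model, it yields the conclusions of \cite[Theorem 4.3]{BHW} almost surely, with one noise path per iteration and no counterpart of \eqref{eq:BHW}. It also gives the rollout complexity $O(\epsilon^{-2-6/m})$ when the initial state has $m\in[4,6]$ moments. For $m=6$ this removes the factor $p$ from the black-box bound $O(p\epsilon^{-3})$, and no factor depending on $K$ or $\log(1/\epsilon)$ takes its place.

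Our third contribution is the lower bound of Theorem~\ref{thm:lower}, which matches the case $m=6$ up to a logarithm. The oracle lower bounds cited above do not apply here, because the agent knows the policy family and the unknown coefficients are functions of a fixed number of variables. Our hard instances have no noise, and their difficulty is caused by total-cost feedback.

Section~\ref{sec:problem} describes the model and the assumptions, and compares the latter with those of \cite{BHW}. Section~\ref{sec:alg} constructs the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} discusses their limits. The main results are proved in Appendix~\ref{app:main} and the lemmas in Appendix~\ref{app:aux}.

\medskip
\noindent{\bf Notations.}
\begin{center}
\begin{tabular}{ll}
$|\cdot|$, $\|\cdot\|_\op$ & Euclidean (Frobenius) norm and operator norm\\
$\nabla b,\nabla\sigma,\nabla f$ & Derivatives in the state-action variable $(x,a)$\\
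$\varrho$ & $1+|\xi|$, where $\xi$ is the initial state\\
$\E_\xi$, $\|\cdot\|_q$ & Expectation and $L^q$ norm conditional on $\xi$\\
$C$ & A constant depending only on $T,M,d,r,l$, and never on $p$ or $K$
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

Let $W$ be an $r$-dimensional Brownian motion on $[0,T]$ and let $\xi$ be an independent $\R^d$-valued random variable. The agent knows a family of policies $u^\psi:[0,T]\times\R^d\to\R^l$, $\psi\in\R^p$, and starts from a parameter $\psi^0$. The state and the objective are
\begin{align*}
\d\bar X_t&=b(t,\bar X_t,u^\psi(t,\bar X_t))\d t+\sigma(t,\bar X_t,u^\psi(t,\bar X_t))\d W_t,\qquad\bar X_0=\xi,\\
\J(\psi)&=\E\left[\int_0^Tf^\psi(t,\bar X_t)\d t+g(\bar X_T)\right],\qquad f^\psi(t,x):=f(t,x,u^\psi(t,x)).
\end{align*}
The coefficients $(b,\sigma,f,g)$ and the law of $\xi$ are unknown.

\begin{ass}\label{ass}
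There are $M\ge1$ and $m\in[4,6]$ with the following properties.
\begin{itemize}
\item[{\rm(A1)}] The maps $b,\sigma,f,g$ are continuous and of class $C^2$ in $(x,a)$. The first derivatives of $b,\sigma$ and the second derivatives of $b,\sigma,f,g$ are bounded by $M$.
\item[{\rm(A2)}] The map $u^\psi(t,x)$ is continuous in $(t,x)$, of class $C^2$ in $x$ and of class $C^1$ in $\psi$. It satisfies $|\nabla_xu^\psi|+|\nabla_x^2u^\psi|\le M$ and, at every $(t,x)$,
\[
|u^\psi-u^{\psi'}|+|\nabla_xu^\psi-\nabla_xu^{\psi'}|+|\nabla_\psi u^\psi-\nabla_\psi u^{\psi'}|\le M(1+|x|)|\psi-\psi'|.
\]
\item[{\rm(A3)}] $\E|\xi|^m\le M$, $\J(\psi^0)-\inf\J\le M$, and $|(b,\sigma,\nabla f)(t,0,u^\psi(s,0))|+|\nabla g(0)|\le M$ for all $s,t,\psi$.
\end{itemize}
\end{ass}

For $m=4$ this is the setting of \cite{BHW}, with two differences. First, \cite{BHW} bounds the space derivatives of $u^\psi$ by a square-integrable function of time. We use a constant, as the stability estimate in the proof of their Lemma A.3 also does. Second, their proof relies on moment bounds that are uniform in $\psi$ and on $\inf\J>-\infty$. These do not follow from (A1)--(A2): for $b=a$, $\sigma=f=0$, $g(x)=x$ and $u^\psi=\psi$ one has $\nabla\J\equiv T$. We therefore state the uniformity in (A3). It holds for some $M$ whenever $\E|\xi|^m<\infty$ and $\sup_{\psi,s}|u^\psi(s,0)|<\infty$.

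We next describe the data. For $K\ge1$ put $h=T/K$ and $t_j=jh$. Actions are held constant between grid times. Let $F_j(x,a)$ be the state at $t_{j+1}$ of the diffusion started from $x$ at $t_j$ under the constant action $a$. We use the version of this random field that is $C^1$ in $(x,a)$; see Appendix~\ref{app:aux}. A \emph{scenario} is a realization of $(\xi,W)$. A \emph{rollout} of the scenario with parameter $\psi$ and perturbation $e=(e_j)_{j<K}$ is
\begin{align}\label{eq:rollout}
X_0=\xi,\qquad a_j=u^\psi(t_j,X_j)+e_j,\qquad X_{j+1}=F_j(X_j,a_j).
\end{align}
It reveals $X_0,\dots,X_K$ and the total cost $h\sum_{j<K}f(t_j,X_j,a_j)+g(X_K)$. For $e=0$ we denote this cost by $J_K(\psi)$, and we set $\J_K(\psi)=\E J_K(\psi)$.

The agent may draw a new independent scenario or replay the current one, choosing $(\psi,e)$ from her past observations. Every replay counts as a rollout. She does not observe $W$ and cannot set the state. Algorithm 1 of \cite{BHW} uses replay in the same way: its finite differences compare trajectories driven by one Brownian path, and its inner loop reruns the sampled paths with perturbations learned from them.

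\begin{lemma}\label{lem:grid}
Let Assumption~\ref{ass} hold. There is $C_*\ge1$, depending only on $T,M,d,r,l$, such that the gradients of $\J$ and of all $\J_K$ exist, are bounded by $C_*$ and are $C_*$-Lipschitz. Moreover, $\nabla\J_K\to\nabla\J$ locally uniformly. If in addition
\begin{align}\label{eq:holder}
\frac{|u^\psi(t,x)-u^\psi(s,x)|}{1+|x|}+\frac{|f^\psi(t,x)-f^\psi(s,x)|}{1+|x|^2}\le M_0|t-s|^{1/2}
\end{align}
for all $\psi,s,t,x$, then $\sup_\psi|\nabla\J_K(\psi)-\nabla\J(\psi)|\le C_*(1+M_0)^{1/2}K^{-1/4}$.
\end{lemma}

We use \eqref{eq:holder} only to give an explicit choice of grid.

\section{SMP-based Reinforcement Learning without a Critic}\label{sec:alg}

\subsection{The Hamiltonian Gradient and Its Primal Form}

Consider the rollout \eqref{eq:rollout} with $e=0$. Along it, set
\[
U_j=\nabla_\psi u^\psi(t_j,X_j),\quad B_j=\nabla_aF_j(X_j,a_j),\quad A_j=\nabla_xF_j(X_j,a_j)+B_j\nabla_xu^\psi(t_j,X_j).
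\]
The state sensitivity $G_j=\nabla_\psi X_j\in\R^{d\times p}$ satisfies
\begin{align}\label{eq:G}
G_0=0,\qquad G_{j+1}=A_jG_j+B_jU_j.
\end{align}
With the adjoint $Y_K=\nabla g(X_K)$, $Y_j=A_j^\T Y_{j+1}+h\nabla_xf^\psi(t_j,X_j)$, the pathwise form of the SMP gradient is
\[
\nabla J_K(\psi)=\sum_{j<K}U_j^\T\left(B_j^\T Y_{j+1}+h\nabla_af(t_j,X_j,a_j)\right).
\]
The bracket is the action gradient of the discrete Hamiltonian $F_j^\T Y_{j+1}+hf$. When the volatility is controlled it contains a Brownian increment, so it has order $\sqrt h$ rather than $h$. We avoid these large terms by working with the primal form of the same gradient. Define a block matrix with $p$ columns and a vector by
\begin{align}\label{eq:D}
D=\begin{pmatrix}(\sqrt h\,G_j)_{j<K}\\(\sqrt h\,U_j)_{j<K}\\G_K\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}(\sqrt h\,\nabla_xf^\psi(t_j,X_j))_{j<K}\\(\sqrt h\,\nabla_af(t_j,X_j,a_j))_{j<K}\\\nabla g(X_K)\end{pmatrix}.
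\end{align}
A prime marks the same objects for a second parameter $\psi'$ and the same scenario.

\begin{lemma}\label{lem:factor}
Let Assumption~\ref{ass} hold. Then $\nabla J_K(\psi)=D^\T\Lambda$ and
\[
\|D\|_4+\|\Lambda\|_4\le C\varrho,\qquad\|D-D'\|_4+\|\Lambda-\Lambda'\|_4\le C\varrho^2|\psi-\psi'|.
\]
\end{lemma}

The bounds on $D$ are in the Frobenius norm, so they control the trace of $D^\T D$ however large $p$ is. Also, $D$ does not involve the costs and can be learned from the states.

\subsection{Exploration: Learning $\nabla_\psi X$}\label{sec:explore}

Fix $\kappa\in(0,1]$ and put
\begin{align}\label{eq:delta}
k=d+l,\qquad\vartheta=K^2p\kappa^{-4},\qquad\delta=\vartheta^{-70}.
\end{align}
The exponent is a convenient one that we have not optimized. Draw matrices $\Xi_0,\dots,\Xi_{K-1}\in\R^{l\times k}$ with independent standard normal entries. After the unperturbed rollout, replay the scenario $k$ times. In the $i$-th replay take for $e_j$ the $i$-th column of $\delta\Xi_j$, and call the states $X_j^{(i)}$. Let $\hat S_j\in\R^{d\times k}$ have columns $(X_j^{(i)}-X_j)/\delta$. It approximates the solution of
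\begin{align}\label{eq:S}
S_0=0,\qquad S_{j+1}=A_jS_j+B_j\Xi_j.
\end{align}

We solve \eqref{eq:G} by variation of constants. If matrices $c_j\in\R^{k\times p}$ satisfy $S_jc_j=S_jc_{j-1}$ and $\Xi_jc_j=U_j$, then $G_j=S_jc_{j-1}$. These two conditions do not involve $A_j$ or $B_j$. Accordingly, with $c_{-1}=0$, let $(c_j)_{j<K}$ minimize
\begin{align}\label{eq:LS}
\mathcal L(c)=\sum_{j<K}\left(|\hat S_j(c_j-c_{j-1})|^2+|\Xi_jc_j-U_j|^2+\delta|c_j|^2\right).
\end{align}
The minimizer solves a block-tridiagonal linear system. Put $\hat G_j=\hat S_jc_{j-1}$ for $0\le j\le K$, and define $\hat D$ by \eqref{eq:D} with $\hat G_j$ in place of $G_j$.

\begin{lemma}\label{lem:recover}
Let Assumption~\ref{ass} hold. For each $\psi$ there is an event $\Omega^\psi$, determined by the scenario and $(\Xi_j)$, such that $\Pb(\Omega^\psi)\ge1-C\kappa^4$ and, on $\Omega^\psi$,
\begin{align}\label{eq:recover}
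|\hat D-D|\le\frac\kappa p,\qquad
\sup_{|w|\le p}\left|\frac{J_K(\psi+\delta w)-J_K(\psi)}\delta-w^\T\nabla J_K(\psi)\right|\le\kappa^2 .
\end{align}
\end{lemma}

\subsection{Exploitation: Policy Gradient}

Let $|\psi-\psi'|\le\kappa$. On one scenario, compute $\hat D$ and $\hat D'$ as above and form
\begin{align}\label{eq:Sigma}
\Sigma=\hat D^\T\hat D+\hat D'^\T\hat D'+\frac{(\hat D-\hat D')^\T(\hat D-\hat D')}{\varrho^2\kappa^2}+\frac1pI_p .
\end{align}
Draw $\zeta$ uniformly from $\{-1,1\}^p$, and set $w=\Sigma^{-1/2}\zeta$ and $v=\Sigma^{1/2}\zeta$. Two more replays give
\begin{align}\label{eq:est}
\hat\Gamma=\Pi\left(\frac{J_K(\psi+\delta w)-J_K(\psi)}\delta\,v\right),\qquad
\hat\Gamma'=\Pi\left(\frac{J_K(\psi'+\delta w)-J_K(\psi')}\delta\,v\right),
\end{align}
where $\Pi$ is the projection onto the centered ball of radius $\kappa^{-2}$. A direction that barely moves the trajectory is thus probed strongly and receives a small weight in the estimate. The third term of \eqref{eq:Sigma} does the same for the difference of the two gradients.

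\subsection{Algorithm Design and Comparison}

Throughout, $\gamma=m/(m+6)\in[2/5,1/2]$, and $P/|P|$ means $0$ when $P=0$.

\begin{algorithm}[htbp]
\caption{Policy gradient with learned state sensitivities}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\psi^0$, learning rates $1=\kappa_0\ge\kappa_1\ge\dots>0$, grid sizes $K_n$.
\STATE Set $\beta_n=\kappa_n^{2\gamma}$, $\psi^{-1}=\psi^0$ and $P^{-1}=0$.
\FOR{$n=0,1,2,\dots$}
\STATE \textbf{(1) Data collection:} draw a new scenario and run $\psi^n$ and $\psi^{n-1}$ on it.
\STATE \textbf{(2) Exploration:} compute $\hat D,\hat D'$ by \eqref{eq:LS}, with $(\psi,\psi',\kappa,K)=(\psi^n,\psi^{n-1},\kappa_n,K_n)$.
\STATE \textbf{(3) Exploitation:} compute $\hat\Gamma_n,\hat\Gamma_n'$ by \eqref{eq:est}, and set
\[
P^n=\hat\Gamma_n+(1-\beta_n)(P^{n-1}-\hat\Gamma_n'),\qquad\psi^{n+1}=\psi^n-\kappa_{n+1}P^n/|P^n|.
\]
\ENDFOR
\end{algorithmic}
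\end{algorithm}

An iteration of Algorithm~\ref{alg} uses one scenario and $2(d+l+2)$ rollouts. An iteration in \cite{BHW} uses a batch of scenarios. Each of them is replayed $p$ times for the state sensitivity, and once per critic parameter in every inner step. In contrast with model-based schemes, Algorithm~\ref{alg} fits none of $b,\sigma,f,g$. The matrices $\hat D,\hat D'$ belong to one scenario and are discarded with it.

\section{Main Results}\label{sec:main}

We begin with the accuracy of a single iteration.

\begin{prop}[Gradient Estimator]\label{prop:est}
Let Assumption~\ref{ass} hold, and let $K\ge1$, $\kappa\in(0,1]$ and $|\psi-\psi'|\le\kappa$. There are random vectors $\Gamma,\Gamma'$ with means $\nabla\J_K(\psi)$ and $\nabla\J_K(\psi')$ such that
\[
\E|\Gamma|^2+\E|\Gamma'|^2\le C,\qquad\E|\Gamma-\Gamma'|^{m/3}\le C\kappa^{m/3},\qquad\E|\hat\Gamma-\Gamma|+\E|\hat\Gamma'-\Gamma'|\le C\kappa^2 .
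\]
\end{prop}

\begin{remark}
Up to constants, the first two bounds are those that Lemma~\ref{lem:factor} gives for the exact pathwise gradient, which an agent could compute if she knew the model and the Brownian path.
\end{remark}

We require the deterministic grid sizes to satisfy
\begin{align}\label{eq:gridcond}
\sup_{|\psi-\psi^0|\le n}|\nabla\J_{K_n}(\psi)-\nabla\J(\psi)|\le C_*\kappa_n^2,\qquad n\ge0.
\end{align}
By Lemma~\ref{lem:grid}, every sufficiently large $K_n$ does so, and under \eqref{eq:holder} it is enough that $K_n\ge(1+M_0)^2\kappa_n^{-8}$. A finer grid changes neither the number of rollouts nor the constants below.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:gridcond} hold. For every $N\ge1$,
\begin{align}\label{eq:main}
\sum_{n=1}^N\kappa_n\E|\nabla\J(\psi^{n-1})|\le C\left(1+\sum_{n=1}^N\kappa_n^{1+\gamma}\right),
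\end{align}
where $C$ depends only on $T,M,d,r,l$. Furthermore:
\begin{itemize}
\item[{\rm(i)}] If $\sum_n\kappa_n=\infty$ and $\sum_n\kappa_n^{1+\gamma}<\infty$, then almost surely $\J(\psi^n)$ converges to a finite limit $\J^*$, $\nabla\J(\psi^n)\to0$, and
\begin{align}\label{eq:decomp}
\J(\psi^n)-\inf\J\le\left(\J^*-\inf\J\right)+\sum_{i>n}\kappa_i|\nabla\J(\psi^{i-1})|+C_*\sum_{i>n}\kappa_i^2,
\end{align}
where both series converge.
\item[{\rm(ii)}] If $\kappa_1=\dots=\kappa_N=N^{-1/(1+\gamma)}$ and $\hat\psi$ is drawn uniformly from $\psi^0,\dots,\psi^{N-1}$, then
\[
\E|\nabla\J(\hat\psi)|\le CN^{-m/(2m+6)}.
\]
Hence, for $\epsilon\in(0,1)$, at most $C\epsilon^{-2-6/m}$ rollouts are needed for $\E|\nabla\J(\hat\psi)|\le\epsilon$. This is $C\epsilon^{-3}$ for $m=6$ and $C\epsilon^{-7/2}$ for $m=4$.
\end{itemize}
\end{theorem}

\begin{remark}
The error bound of \cite[Theorem 4.3]{BHW} has five terms. The first two terms of \eqref{eq:decomp} correspond to its limiting gap and its descent error. Its Monte Carlo, finite-difference and critic terms are replaced by the last sum, which is deterministic and known to the agent.
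\end{remark}

For the lower bound, a \emph{learner} is any measurable, possibly randomized rule that knows the policy family, chooses rollouts adaptively and returns a parameter $\hat\psi$. It may use arbitrary actions and grids. It may also ask for the exact integral of the running cost in place of the Riemann sum.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $T=d=r=1$, $l=3$, $b=\sigma=g=0$, $\xi=0$ and $\psi^0=0$. There are absolute constants $M,C,c>0$ such that for each $N\ge2$ some policy family with $p\le CN\log N$ has the following property. For every learner using at most $N$ rollouts there is a running cost $f$ such that Assumption~\ref{ass} holds with $m=6$, \eqref{eq:holder} holds with $M_0\le CN^3$, and
\[
\E|\nabla\J(\hat\psi)|\ge c\,(N\log N)^{-1/3}.
\]
\end{theorem}

\begin{remark}
For $m=6$, the best rollout complexity that is uniform in $p$ therefore lies between $c\epsilon^{-3}/\log(1/\epsilon)$ and $C\epsilon^{-3}$. The theorem also measures the price of total-cost feedback. If the running cost were observed at all times in these instances, four rollouts would give $t\mapsto\nabla_af(t,0,u^\psi(t,0))$, and hence $\nabla\J(\psi)$, to any accuracy. Gradient descent would then need only $O(\epsilon^{-2})$ rollouts.
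\end{remark}

\section{Conclusion}\label{sec:concl}

When noise paths can be replayed, a stationary policy can be learned from total costs with no critic, and with a number of rollouts that is independent of the policy dimension and of the time grid. With six moments of the initial state, this number is optimal up to a logarithm.

The results concern stationarity, and the gap $\J^*-\inf\J$ may be positive, as in \cite{BHW}. We count rollouts, while the length of a rollout and the arithmetic per iteration grow with $K$ and $p$. The analysis assumes exact observations and a polynomially small step $\delta$, and we have not tested the method numerically. We do not know whether the logarithmic gap can be closed, or whether the exponent $2+6/m$ is optimal for $m<6$.

\appendix

\section{Proofs of Main Results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Let $\Omega_0=\Omega^\psi\cap\Omega^{\psi'}$. Put $\Gamma=(w^\T\nabla J_K(\psi))v$ on $\Omega_0$ and $\Gamma=\nabla J_K(\psi)$ off $\Omega_0$, and define $\Gamma'$ likewise. Neither $\Omega_0$ nor $\Sigma$ depends on $\zeta$. Write $\E_\zeta$ for the average over $\zeta$. For $z\in\R^p$ and $y=\Sigma^{-1/2}z$,
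\begin{align}\label{eq:white}
\E_\zeta[(w^\T z)v]=z,\qquad
\E_\zeta|(w^\T z)v|^2=|y|^2\tr\Sigma+2\sum_{i\ne j}y_iy_j\Sigma_{ij}\le3|y|^2\tr\Sigma .
\end{align}
The first identity gives the stated means, since $\E\nabla J_K=\nabla\J_K$ by the proof of Lemma~\ref{lem:grid}.

Each summand of \eqref{eq:Sigma} is dominated by $\Sigma$. In particular $\|\Sigma^{-1/2}\|_\op\le\sqrt p$ and $|w|\le p$. On $\Omega_0$, the first bound in \eqref{eq:recover} therefore yields
\begin{gather*}
\|\Sigma^{-1/2}D^\T\|_\op\le2,\qquad\|\Sigma^{-1/2}D'^\T\|_\op\le2,\qquad\|\Sigma^{-1/2}(D-D')^\T\|_\op\le3\varrho\kappa,\\
\sqrt{\tr\Sigma}\le\mathsf t:=5+|D|+|D'|+\frac{|D-D'|}{\varrho\kappa}.
\end{gather*}
By Lemma~\ref{lem:factor}, $\|\mathsf t\|_4\le C\varrho$. Since
\begin{align}\label{eq:split}
\nabla J_K(\psi)-\nabla J_K(\psi')=D^\T(\Lambda-\Lambda')+(D-D')^\T\Lambda',
\end{align}
we obtain from \eqref{eq:white} that, on $\Omega_0$,
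\[
\E_\zeta|\Gamma|^2\le12\,\mathsf t^2|\Lambda|^2,\qquad
\E_\zeta|\Gamma-\Gamma'|^2\le3\,\mathsf t^2\left(2|\Lambda-\Lambda'|+3\varrho\kappa|\Lambda'|\right)^2 .
\]
Off $\Omega_0$ the same bounds follow directly from the definition of $\mathsf t$. By the Cauchy--Schwarz inequality, $\E_\xi|\Gamma|^2\le C\varrho^4$ and $\E_\xi|\Gamma-\Gamma'|^2\le C\kappa^2\varrho^6$. Thus $\E|\Gamma|^2\le C$. As $m/3\le2$, conditional Jensen's inequality gives $\E|\Gamma-\Gamma'|^{m/3}\le C\kappa^{m/3}\E\varrho^m$.

Finally, $\Pi$ is $1$-Lipschitz and $|\Pi(z)-z|\le\kappa^2|z|^2$. On $\Omega_0$, the second bound in \eqref{eq:recover} gives $|\hat\Gamma-\Gamma|\le\kappa^2(|v|+|\Gamma|^2)$, and $\E_\zeta|v|\le\mathsf t$. Off $\Omega_0$ we have $|\hat\Gamma-\Gamma|\le\kappa^{-2}+|\Gamma|$. Hence
\[
\E|\hat\Gamma-\Gamma|\le C\kappa^2+\kappa^{-2}\Pb(\Omega_0^c)+C\,\Pb(\Omega_0^c)^{1/2}\le C\kappa^2 .
\]
The bounds for $\Gamma'$ follow by symmetry.
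\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_n$ denote expectation conditional on the iterations before the $n$-th. These determine $\psi^n$ and $\psi^{n-1}$, which satisfy $|\psi^n-\psi^{n-1}|\le\kappa_n$ and lie within distance $n$ of $\psi^0$. Proposition~\ref{prop:est} applies conditionally and provides $\Gamma_n,\Gamma_n'$. The error $E^n=P^n-\nabla\J(\psi^n)$ satisfies
\[
E^n=(1-\beta_n)E^{n-1}+\left(\hat\Gamma_n-\nabla\J(\psi^n)\right)-(1-\beta_n)\left(\hat\Gamma_n'-\nabla\J(\psi^{n-1})\right).
\]
Write the last two terms as $\nu^{n,1}+\nu^{n,2}+\nu^{n,3}$, where
\[
\nu^{n,1}=\beta_n(\Gamma_n-\E_n\Gamma_n),\qquad\nu^{n,2}=(1-\beta_n)\left(\Gamma_n-\Gamma_n'-\E_n[\Gamma_n-\Gamma_n']\right).
\]
By Proposition~\ref{prop:est} and \eqref{eq:gridcond}, the remainder satisfies $\E|\nu^{n,3}|\le C\kappa_n^2$. Put $(q_1,q_2,q_3)=(2,m/3,1)$. Since $\kappa_n^{m/3}=\beta_n^{1+m/6}$ and $\kappa_n\le\beta_n\le1$,
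\[
\E|\nu^{n,i}|^{q_i}\le C\beta_n^{1+q_i/2},\qquad i=1,2,3.
\]
Because $\beta_0=1$, we have $E^n=\sum_iE^{n,i}$, where $E^{0,i}=\nu^{0,i}$ and $E^{n,i}=(1-\beta_n)E^{n-1,i}+\nu^{n,i}$.

Fix $i$ and write $q=q_i$. For $q\in(1,2]$, the standard inequality $|x+y|^q\le|x|^q+q|x|^{q-2}x^\T y+2|y|^q$ holds in every Euclidean space. We use it for $i=1,2$, where $\E_n\nu^{n,i}=0$, and we use the triangle inequality for $i=3$. In each case
\[
\E|E^{n,i}|^q\le(1-\beta_n)\E|E^{n-1,i}|^q+C\beta_n^{1+q/2}.
\]
Hence $\E|E^{n,i}|\le Cz_n$, where $z_0=1$ and $z_n^q=(1-\beta_n)z_{n-1}^q+\beta_n^{1+q/2}$. As $(\beta_n)$ is nonincreasing, induction gives $z_{n-1}\ge z_n\ge\sqrt{\beta_n}$. By convexity,
\[
qz_{n-1}^{q-1}(z_{n-1}-z_n)\ge z_{n-1}^q-z_n^q=\beta_n\left(z_{n-1}^q-\beta_n^{q/2}\right)\ge\beta_nz_{n-1}^{q-1}\left(z_{n-1}-\sqrt{\beta_n}\right).
\]
With $\kappa_n\le\beta_n$ this gives $\kappa_nz_{n-1}\le2(z_{n-1}-z_n)+\kappa_n^{1+\gamma}$. Summing over $n$ and $i$,
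\begin{align}\label{eq:track}
\sum_{n=1}^N\kappa_n\E|E^{n-1}|\le C\left(1+\sum_{n=1}^N\kappa_n^{1+\gamma}\right).
\end{align}

For all vectors $x,P$ one has $x^\T P/|P|\ge|x|-2|P-x|$. Lemma~\ref{lem:grid} therefore gives
\[
\J(\psi^n)\le\J(\psi^{n-1})-\kappa_n|\nabla\J(\psi^{n-1})|+2\kappa_n|E^{n-1}|+C_*\kappa_n^2 .
\]
Summing, and using \eqref{eq:track} and (A3), we obtain \eqref{eq:main}. Part (ii) follows on dividing by $N\kappa_1=N^{m/(2m+6)}$.

Under the conditions of (i), \eqref{eq:main} shows that $\sum_n\kappa_n|\nabla\J(\psi^{n-1})|<\infty$ almost surely. The bound
\[
|\J(\psi^n)-\J(\psi^{n-1})|\le\kappa_n|\nabla\J(\psi^{n-1})|+C_*\kappa_n^2
\]
then gives the convergence of $\J(\psi^n)$ and \eqref{eq:decomp}. The last step is the classical one, also used in \cite[Lemma A.1]{BHW}. If $|\nabla\J(\psi^n)|\ge2\epsilon$, then $|\nabla\J(\psi^i)|\ge\epsilon$ for all $i\ge n$ with $\kappa_{n+1}+\dots+\kappa_i\le\epsilon/C_*$. Since $\sum_i\kappa_i=\infty$, this forces $\sum_{i>n}\kappa_i|\nabla\J(\psi^{i-1})|\ge\epsilon^2/C_*$, which is possible for only finitely many $n$. Hence $\nabla\J(\psi^n)\to0$.
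\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Symbols introduced in this proof are local to it and to Lemma~\ref{lem:chain}, and all constants are absolute. Let $Q=\lceil C_2(N\log N)^{1/3}\rceil\ge3$, where $C_2$ is large and is chosen last. We build $e^{\Omega(Q^3)}$ objectives whose sets of $O(1/Q)$-stationary points are disjoint, and show that a rollout carries $O(\log Q)$ bits about which one is in force.

\medskip
\noindent\emph{Step 1: a tree of words.} By Hoeffding's inequality, a Hamming ball of radius $Q^2/4$ contains at most a fraction $e^{-Q^2/8}$ of $\{-1,1\}^{Q^2}$. Greedy selection gives a code $\mathcal C\subset\{-1,1\}^{Q^2}$ with at least $e^{Q^2/8}$ elements at pairwise Euclidean distances at least $Q$. A \emph{word} is an element $w\in\mathcal C^j$, with length $|w|=j\in\{0,\dots,Q\}$. There are at most $2\cdot4^{Q^3}$ pairs of words.

Put $p_0=20Q^3$. To each word attach a linear isometry $O_w:\R^{Q^2}\to\R^{p_0}$ and a sign vector $\varphi_w\in\{-1,1\}^{Q^6}$. For $|w|<Q$ and $s\in\mathcal C$, attach to the word $ws$ the unit vector $\bar y_{ws}=O_ws/Q$. These can be chosen so that, for distinct words (nonempty in the first inequality),
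\begin{align}\label{eq:sep}
|\bar y_w-\bar y_{w'}|\ge1,\qquad Q^{-6}|\varphi_w^\T\varphi_{w'}|\le3Q^{-3/2}.
\end{align}
Indeed, choose them independently and uniformly. The first inequality always holds for two words with the same parent. For other pairs the two vectors are independent and uniform on the sphere, so it fails with probability at most $e^{-p_0/8}$. The second fails with probability at most $2e^{-9Q^3/2}$. A union bound proves the claim.

\medskip
\noindent\emph{Step 2: the objectives.} Write $\psi=(\tau,y^0,y^1)\in\R\times\R^{p_0}\times\R^{p_0}$, so that $p\le CN\log N$. Fix a smooth $\rho$ with $\rho=0$ on $(-\infty,\frac13]$, $\rho=1$ on $[\frac23,\infty)$ and $\rho'>0$ in between. Put $\varsigma(y)=1-\rho(|y|-3)$. For a nonempty word $w$ and $y=y^{|w|\bmod2}$, define
\[
\chi_w=1-\rho(3|y-\bar y_w|),\qquad\bar\chi_w=1-\rho(\tfrac32|y-\bar y_w|),\qquad\eta_w=\varsigma(y)\left(25-|y-\bar y_w|^2\right)\in[0,25].
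\]
For the empty word put $\chi_\emptyset=\eta_\emptyset=0$ and $\bar\chi_\emptyset=1$. Note that $\bar\chi_w=1$ wherever $\chi_w>0$. By \eqref{eq:sep}, the functions $\bar\chi_w$ for words of a given length have disjoint supports.

The coordinate $\tau$ selects a position along a word. Define the partition of unity
\[
\phi_1=1-\rho(\tau-1),\qquad\phi_j=\rho(\tau-j+1)-\rho(\tau-j)\ \ (1<j<Q),\qquad\phi_Q=\rho(\tau-Q+1).
\]
Let $Z_1=(-\infty,\frac23]$ and $Z_j=[j-\frac23,j-\frac13]$ for $2\le j\le Q$. Let $\omega_j(\tau)\in[0,1]$ be smooth, equal to $1$ on $Z_j$ and to $0$ at distance at least $\frac16$ from $Z_j$, with first two derivatives bounded by an absolute constant. Put $\phi_0=\omega_0=\omega_{Q+1}=0$ and $\lambda(\tau)=\tanh(\tau/Q)$. Fix an absolute $\mu\in(0,1]$ with $50\mu|\omega_j'|\le\frac1{60}$ for all $j$.

For $\bs=(s_1,\dots,s_Q)\in\mathcal C^Q$ let $w_j=(s_1,\dots,s_j)$, and abbreviate $\chi_j=\chi_{w_j}$, $\bar\chi_j=\bar\chi_{w_j}$, $\eta_j=\eta_{w_j}$. Set
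\begin{align*}
V_\bs&=(3+2\lambda)\sum_{j=1}^Q\phi_j\chi_j+\frac\mu Q\sum_{j=1}^Q\omega_j\left(\bar\chi_{j-1}\eta_j+\bar\chi_j\eta_{j-1}\right),\\
V_*&=\lambda+R(|\tau|-Q)+R(|y^0|)+R(|y^1|),\qquad R(x)=C_1\int_0^x\rho(t-2)\d t .
\end{align*}
At each point only a bounded number of terms of $V_\bs$ are nonzero, so we can fix an absolute constant $C_1\ge2+\sup|\nabla V_\bs|$. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0>0$ such that $|\nabla(V_*-V_\bs)|\ge c_0/Q$ wherever $\chi_\bs=0$.
\end{lemma}

\noindent\emph{Step 3: realization as a control problem.} For a word $w$ of length $j$ with parent $w^-$, write $y'=y^{(j+1)\bmod2}$ and define
\begin{align*}
V_{w,0}&=(3+2\lambda)\phi_j\chi_w+\frac\mu Q\bar\chi_w\left(\omega_j\eta_{w^-}+\omega_{j+1}\varsigma(y')(24-|y'|^2)\right),\\
V_{w,i}&=2\mu\,\omega_{j+1}\bar\chi_w\,\varsigma(y')\,(O_w^\T y')_i,\qquad1\le i\le Q^2 .
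\end{align*}
The term with $w^-$ is absent for $j=0$. Put $\pi_0=1$ and $\pi_i=Q^{-2}$ for $i\ge1$. Let $s_{j,i}$ be the $i$-th entry of $s_j$, with the conventions $s_{j,0}=s_{Q+1,i}=1$. Since $\eta_{ws}=\varsigma(y')(24-|y'|^2+2Q^{-1}s^\T O_w^\T y')$,
\begin{align}\label{eq:Vs}
V_\bs=\sum_{j=0}^Q\sum_{i=0}^{Q^2}\pi_i\,s_{j+1,i}\,V_{w_j,i}.
\end{align}

The functions $V_{w,i}$, their gradients and the operator norms of their Hessians are bounded by an absolute constant. They vanish unless $\tau\in I_{|w|}$. Here $I_j=[j-\frac56,j+\frac56]$, extended to $-\infty$ for $j\le1$ and to $+\infty$ for $j=Q$. Intervals whose indices have equal parity are at least $\frac13$ apart. Hence distinct words whose lengths have equal parity give functions with disjoint supports. Let $\bar\phi_j$ be smooth, equal to $1$ on $I_j$ and to $0$ at distance at least $\frac19$ from $I_j$, and bounded in $C^2$ by an absolute constant.

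Divide $[0,1]$ into intervals indexed by $(\iota,i,\nu)\in\{0,1\}\times\{0,\dots,Q^2\}\times\{1,\dots,Q^6\}$, of lengths $\pi_i/(4Q^6)$. On each of them let $\mathsf b(t)$ be one arch of a sine with height $\sqrt2$. Then $\mathsf b$ vanishes at the endpoints and $\mathsf b^2$ has mean one. For $t$ in the interval $(\iota,i,\nu)$ and an array $z=(z_{j,i,\nu})$ with $0\le j\le Q$, define
\begin{align*}
u^\psi(t,x)&=\Big(\tau,\ V_*(\psi),\ \mathsf b(t)\sum_{|w|\equiv\iota}\varphi_w(\nu)V_{w,i}(\psi)\Big),\\
f_z(t,x,a)&=a_2-4\,\mathsf b(t)\,\mathrm{sat}(a_3)\sum_{j\equiv\iota}z_{j,i,\nu}\,\bar\phi_j(a_1).
\end{align*}
Congruences are modulo $2$. The function $\mathrm{sat}$ is fixed, smooth and compactly supported, and equals the identity on an interval containing all values of the third component of $u^\psi$. The policy family does not depend on $z$. Integration in time gives the objective
\begin{align}\label{eq:Jz}
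\J_z=V_*-\sum_{j,i}\pi_i\sum_{|w|=j}\Big(Q^{-6}\sum_\nu z_{j,i,\nu}\varphi_w(\nu)\Big)V_{w,i}.
\end{align}

Suppose $\max|z_{j,i,\nu}|\le2$. By the disjointness of supports, the first two derivatives of $f_z$ in $a$ are bounded, and $u^\psi$ and $\nabla_\psi u^\psi$ are Lipschitz in $\psi$, all with absolute constants. Also $V_*\ge-1$, $V_*(0)=0$ and $|\J_z-V_*|\le C$. Thus Assumption~\ref{ass} holds with an absolute $M$. The function $\mathsf b$ is $CQ^8$-Lipschitz, so \eqref{eq:holder} holds with $M_0\le CQ^8\le CN^3$.

Let $z^\bs_{j,i,\nu}=s_{j+1,i}\varphi_{w_j}(\nu)$, and suppose that all entries of $z-z^\bs$ have modulus at most $Q^{-3/2}$. By \eqref{eq:sep}, the bracket in \eqref{eq:Jz} differs from $s_{j+1,i}\mathbf 1_{\{w=w_j\}}$ by at most $4Q^{-3/2}$. At most two words contribute at any point, and $\sum_i\pi_i=2$. By \eqref{eq:Vs}, $|\nabla\J_z-\nabla(V_*-V_\bs)|\le CQ^{-3/2}$. For large $C_2$, Lemma~\ref{lem:chain} gives
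\begin{align}\label{eq:large}
|\nabla\J_z(\psi)|\ge\frac{c_0}{2Q}\qquad\text{whenever }\chi_\bs(\psi)=0 .
\end{align}

\noindent\emph{Step 4: the information bound.} The array $z$ has $n_0\le4Q^9$ entries, and $n_0\ge N$. Draw $\bs$ uniformly from $\mathcal C^Q$ and put $z=z^\bs+Q^{-2}\mathcal N$, where $\mathcal N$ is an independent standard normal array. Condition on the learner's private randomness. The state is identically zero. The total cost of a rollout is a known number plus a known linear functional of $z$. By Gram--Schmidt orthogonalization, which can only add information, we may assume that the learner observes $\mathsf y_n=\mathsf e_n^\T z$ for $n=1,\dots,N$. Here the vectors $\mathsf e_n$ are orthonormal and $\mathsf e_n$ is a function of $\mathsf y_1,\dots,\mathsf y_{n-1}$.

By induction on $n$, given $\bs$ and $\mathsf y_1,\dots,\mathsf y_{n-1}$, the projection of $\mathcal N$ onto the orthogonal complement of $\mathsf e_1,\dots,\mathsf e_{n-1}$ is standard normal on that subspace. So $\mathsf y_n$ is conditionally normal with variance $Q^{-4}$ and mean $\mathsf e_n^\T z^\bs$, whose square is at most $n_0$. The chain rule and the capacity bound for a Gaussian channel show that the mutual information satisfies
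\[
I(\bs;\mathsf y_1,\dots,\mathsf y_N)\le\frac N2\log(1+n_0Q^4)\le8N\log Q .
\]
The sets $\{\chi_\bs>0\}$, $\bs\in\mathcal C^Q$, are disjoint. By Fano's inequality, for large $C_2$,
\[
\Pb\left(\chi_\bs(\hat\psi)>0\right)\le\frac{8N\log Q+\log2}{Q^3/8}\le\frac14 .
\]
The probability that some entry of $\mathcal N$ exceeds $\sqrt Q$ in modulus is at most $2n_0e^{-Q/2}\le\frac14$. By \eqref{eq:large}, with probability at least $\frac12$ we have both $\max|z_{j,i,\nu}|\le2$ and $|\nabla\J_z(\hat\psi)|\ge c_0/(2Q)$. After averaging over the private randomness, we conclude that some fixed $z$ with entries in $[-2,2]$ has $\E|\nabla\J_z(\hat\psi)|\ge c_0/(4Q)$.
\end{proof}

\section{Proofs of Auxiliary Results}\label{app:aux}

We first record three facts. Write $\ut=t_j$ for $t\in[t_j,t_{j+1})$, and $[R]_q=\sup_t\|R_t\|_q$ for a process $R$. Constants may depend on $q$, of which only finitely many values are used.

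The first fact concerns an It\^o process $R$ with $R_0=0$ whose drift and diffusion coefficients have norm at most $C(|R_t|+|R_{\ut}|)+\phi_t$. Localization, the Burkholder--Davis--Gundy inequality and Gronwall's lemma give
\begin{align}\label{eq:gron}
[R]_q\le C[\phi]_q,\qquad q\ge2 .
\end{align}
The constant does not depend on the dimension of $R$, because the Burkholder--Davis--Gundy inequality holds in Hilbert spaces.

The second fact is that
\begin{align}\label{eq:U}
|\nabla_\psi u^\psi(t,x)|\le\sqrt l\,M(1+|x|),\qquad|\nabla_\psi u^\psi(t,x)-\nabla_\psi u^\psi(t,x')|\le\sqrt l\,M(1+|x|+|x'|)|x-x'| .
\end{align}
Indeed, (A2) applied to difference quotients in $\psi$ gives these bounds in operator norm without the factor $\sqrt l$, and the matrices have rank at most $l$. In particular $u^\psi(t,x)$ is jointly $C^1$ in $(\psi,x)$.

The third fact concerns $F_j$. An SDE whose coefficients have linear growth and bounded first and second space derivatives has a solution that is $C^1$ in the initial point, and the derivative solves the linearized equation \cite[Section 4.6]{Kunita}. We apply this to the pair $z=(x,a)$. By \eqref{eq:gron}, $\|\nabla F_j(z)\|_q\le C$ and $\|\nabla F_j(z)-\nabla F_j(z')\|_q\le C|z-z'|$. Kolmogorov's criterion with $q>2(d+l)$ then gives
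\begin{align}\label{eq:flow}
\sup_z\E\mathcal H_j(z)\le C,\qquad\mathcal H_j(z):=|\nabla F_j(z)|+\sup_{0<|z'-z|\le1}\frac{|\nabla F_j(z')-\nabla F_j(z)|}{|z'-z|^{1/2}} .
\end{align}
For a fixed $\psi$ and $e=0$, the field $F_j$ is independent of the rollout up to time $t_j$. We may therefore substitute $z=(X_j,a_j)$ in \eqref{eq:flow} and in the equations for $F_j$ and $\nabla F_j$.

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
The identity is the chain rule. Extend the rollout to continuous time with the action $a_t=u^\psi(\ut,X_{\ut})$. Then $G_j$ is the value at $t_j$ of the solution of
\begin{align}\label{eq:Gt}
\d G_t=\nabla b(t,X_t,a_t)\mathsf G_t\,\d t+\sum_{i=1}^r\nabla\sigma^i(t,X_t,a_t)\mathsf G_t\,\d W_t^i,\qquad
\mathsf G_t=\begin{pmatrix}G_t\\\nabla_xu^\psi(\ut,X_{\ut})G_{\ut}+U_t\end{pmatrix},
\end{align}
where $G_0=0$, $U_t=\nabla_\psi u^\psi(\ut,X_{\ut})$ and $\sigma^i$ is the $i$-th column of $\sigma$.

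By Assumption~\ref{ass}, $|(b,\sigma,\nabla f)(t,X_t,a_t)|\le C(1+|X_t|+|X_{\ut}|)$. Applying \eqref{eq:gron} to $X-\xi$, and then to $G$ with the help of \eqref{eq:U}, we get $[X]_q+[U]_q+[G]_q\le C\varrho$. The same bound holds for $\nabla f$ and $\nabla g$ along the rollout.

Let $\Delta=|\psi-\psi'|$. By \eqref{eq:gron} with $\phi_t=C(1+|X_{\ut}|)\Delta$, we have $[X-X']_q+[a-a']_q\le C\varrho\Delta$. Hence the values of $\nabla b$, $\nabla\sigma$, $\nabla f$, $\nabla g$ and $\nabla_xu$ along the two rollouts differ by at most $C\varrho\Delta$ in $\|\cdot\|_q$. By (A2), \eqref{eq:U} and H\"older's inequality, $[U-U']_q\le C\varrho^2\Delta$. Subtract the two equations \eqref{eq:Gt}. The forcing term is bounded by $C|U_t-U_t'|$ plus these coefficient differences times $C(|G_t'|+|G_{\ut}'|+|U_t'|)$. So $[G-G']_q\le C\varrho^2\Delta$. Finally, $\nabla_xf^\psi=\nabla_xf+(\nabla_xu^\psi)^\T\nabla_af$ has norm at most $C\varrho$, and its two values differ by at most $C\varrho^2\Delta$. The squared weights in \eqref{eq:D} sum to $2T+1$, so Minkowski's inequality completes the proof.
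\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
The function $J_K$ is pathwise $C^1$. By Lemma~\ref{lem:factor} and \eqref{eq:split},
\[
\E|\nabla J_K(\psi)|\le C\E\varrho^2,\qquad\E|\nabla J_K(\psi)-\nabla J_K(\psi')|\le C\E\varrho^3\,|\psi-\psi'| .
\]
Fubini's theorem shows that $\nabla\J_K=\E\nabla J_K$. This gradient is bounded and Lipschitz, uniformly in $K$.

Fix $\psi$ and put $\phi_t=|u^\psi(\ut,\bar X_{\ut})-u^\psi(t,\bar X_t)|$. By \eqref{eq:gron}, $[X-\bar X]_2\le C[\phi]_2$. Since $|\nabla_xf^\psi|+|\nabla g|\le C(1+|x|)$,
\[
|\J_K(\psi)-\J(\psi)|\le C\,\E\big[\varrho\,[\phi]_2\big]+\E\int_0^T|f^\psi(\ut,\bar X_{\ut})-f^\psi(t,\bar X_t)|\d t .
\]
The paths of $\bar X$ are continuous and $\E\sup_t|\bar X_t|^2<\infty$, so the right side tends to zero by dominated convergence. By the Arzel\`a--Ascoli theorem, every subsequence of $(\nabla\J_K)$ has a further subsequence that converges locally uniformly, and its limit must be the gradient of $\J$. This proves the first two assertions.

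Under \eqref{eq:holder}, the bound $\|\bar X_t-\bar X_{\ut}\|_2\le C\varrho\sqrt h$ gives $\sup|\J_K-\J|\le C(1+M_0)K^{-1/2}$. A function $\varphi$ with an $L$-Lipschitz gradient satisfies $|\nabla\varphi|^2\le2L(\varphi-\inf\varphi)$. Taking $\varphi=\J_K-\J$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
\emph{Step 1: the event.} Let $\Phi_{j,i}=A_{j-1}\cdots A_i$ for $i<j$, and $\Phi_{j,j}=I_d$. These matrices solve the homogeneous form of \eqref{eq:Gt} started at $t_i$, so $\E|\Phi_{j,i}|\le C$. For a large constant $C_0$ depending only on $T,M,d,r,l$, put
\[
\mathcal Z=C_0\Big(K+\sum_{j\le K}|X_j|+\sum_{j<K}\big(\mathcal H_j(X_j,a_j)+|U_j|+|\Xi_j|\big)+\sum_{i\le j\le K}|\Phi_{j,i}|\Big).
\]
Then $\E\mathcal Z\le CK^2$, and so $\Pb(\mathcal Z>\vartheta)\le C\kappa^4$.

For $w\in\R^p$ and $e\in\R^{lK}$, define the linear response by $\ell_0=0$ and $\ell_{j+1}=A_j\ell_j+B_j(U_jw+e_j)$. For $j<K$ let $\mathcal R_j$ be the $k\times lK$ matrix of the map $e\mapsto(\ell_j,e_j)$ at $w=0$. Let the rows of $O_j$ be an orthonormal basis of its row space, obtained by Gram--Schmidt. Stack the $\Xi_j$ into $\Xi\in\R^{lK\times k}$ and the $U_j$ into $\mathbf U\in\R^{lK\times p}$. Given the scenario, $O_j\Xi$ is a standard normal matrix with $k$ columns and at most $k$ rows. Its least singular value is at least $k^{-1/2}$ times the least distance from one row to the span of the others. Each such distance stochastically dominates the modulus of a standard normal variable. The least singular value is therefore below $1/\vartheta$ with probability at most $k^{3/2}/\vartheta$.

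Let $\Omega^\psi$ be the event that $\mathcal Z\le\vartheta$ and that these $K$ singular values are all at least $1/\vartheta$. It has probability at least $1-C\kappa^4$. The rest of the proof is pathwise on $\Omega^\psi$. There $\vartheta\ge C_0K$, so a factor $CK$ can be absorbed into one power of $\vartheta$.

\medskip
\noindent\emph{Step 2: linearization.} Let $|w|\le\vartheta$ and $\max_j|e_j|\le\vartheta$. Let $(\tilde X,\tilde a)$ be the rollout with parameter $\psi+\delta w$ and perturbation $\delta e$, and put $\Delta_j=\tilde X_j-X_j$. From $\ell_j=\sum_{i<j}\Phi_{j,i+1}B_i(U_iw+e_i)$ we get $|\ell_j|\le\vartheta^5$. We claim that
\begin{align}\label{eq:lin}
|\Delta_j-\delta\ell_j|\le\delta^{3/2}\vartheta^{12},\qquad0\le j\le K .
\end{align}
This is clear for $j=0$. Suppose it holds up to some $j<K$. For $i\le j$ we then have $|\Delta_i|\le2\delta\vartheta^5$, and (A2) gives
\begin{gather*}
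|\Delta_i|+|\tilde a_i-a_i|\le\delta\vartheta^6\le1,\\
\left|\tilde a_i-a_i-\nabla_xu^\psi(t_i,X_i)\Delta_i-\delta(U_iw+e_i)\right|\le M|\Delta_i|^2+M(1+|X_i|)\,\delta|w|\,(|\Delta_i|+\delta|w|)\le\delta^2\vartheta^{11}.
\end{gather*}
Expanding $F_i$ around $(X_i,a_i)$, we obtain
\[
\left|\Delta_{i+1}-A_i\Delta_i-\delta B_i(U_iw+e_i)\right|\le\vartheta(\delta\vartheta^6)^{3/2}+\delta^2\vartheta^{12}\le2\delta^{3/2}\vartheta^{10}.
\]
Multiplying these remainders by $\Phi_{j+1,i+1}$ and summing over $i\le j$ proves \eqref{eq:lin} for $j+1$.

Take $e=0$, so that $\ell_j=G_jw$. Along the unperturbed rollout $|\nabla f|+|\nabla g|\le C\vartheta$. Taylor's formula for $f$ and $g$ gives
\[
\left|J_K(\psi+\delta w)-J_K(\psi)-\delta w^\T\nabla J_K(\psi)\right|\le C\delta^2\vartheta^{12}+C\delta^{3/2}\vartheta^{13}\le\delta^{3/2}\vartheta^{14}.
\]
Since $p\le\vartheta$ and $\delta^{1/2}\vartheta^{14}=\vartheta^{-21}\le\kappa^2$, this is the second bound in \eqref{eq:recover}. Taking instead $w=0$ and a column of $\Xi$ for $e$, we get
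\begin{align}\label{eq:Shat}
|\hat S_j-S_j|\le\delta^{1/2}\vartheta^{13},\qquad0\le j\le K .
\end{align}

\noindent\emph{Step 3: the least-squares problem.} The matrix $O_j\Xi$ has full row rank. Using its pseudoinverse, put $c_j^*=(O_j\Xi)^+O_j\mathbf U$. Then $|c_j^*|\le\vartheta^2$. Since $\mathcal R_j=\mathcal R_jO_j^\T O_j$, we have $\mathcal R_j\Xi c_j^*=\mathcal R_j\mathbf U$. By \eqref{eq:G} and \eqref{eq:S}, this reads
\[
S_jc_j^*=G_j,\qquad\Xi_jc_j^*=U_j .
\]
It follows that $S_{j+1}c_j^*=G_{j+1}$, and hence $S_j(c_j^*-c_{j-1}^*)=0$ for all $j<K$. By \eqref{eq:Shat},
\[
\mathcal L(c^*)\le K\left(4\delta\vartheta^{30}+\delta\vartheta^4\right)\le\delta\vartheta^{32}.
\]
The minimizer $c$ obeys the same bound. Using \eqref{eq:Shat} once more, we find
\[
|c_j|\le\vartheta^{16},\qquad|\Xi_jc_j-U_j|\le\delta^{1/2}\vartheta^{16},\qquad|S_j(c_j-c_{j-1})|\le3\delta^{1/2}\vartheta^{29}.
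\]
The matrices $\tilde G_j=S_jc_{j-1}$ satisfy $\tilde G_0=0$ and
\[
\tilde G_{j+1}=A_j\tilde G_j+B_jU_j+A_jS_j(c_j-c_{j-1})+B_j(\Xi_jc_j-U_j).
\]
The last two terms together have norm at most $4\delta^{1/2}\vartheta^{30}$. Comparing with \eqref{eq:G} through the matrices $\Phi_{j,i}$ gives $|\tilde G_j-G_j|\le\delta^{1/2}\vartheta^{32}$. Also $|\hat G_j-\tilde G_j|\le\delta^{1/2}\vartheta^{29}$. Therefore $|\hat D-D|\le\delta^{1/2}\vartheta^{33}=\vartheta^{-2}\le\kappa/p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $c_0$ be the least of $\frac1{60}$, $\frac{2\mu}9$ and $\min\{\rho'(x):\frac14\le\rho(x)\le\frac34\}$. Write $V=V_*-V_\bs$ and suppose that $|\nabla V(\psi)|<c_0/Q$. We show that $\chi_Q>0$.

By the choice of $C_1$, we have $|y^0|,|y^1|\le3$ and $|\tau|\le Q+3\le2Q$. Hence $\varsigma=1$ near $y^0$ and $y^1$, and $\lambda'(\tau)\ge1/(15Q)$. Let $j$ be the element of $\{1,\dots,Q\}$ nearest to $\lceil\tau\rceil$. Near $\tau$, only $\phi_{j-1}$, $\phi_j$ and $\omega_j$ can be nonzero.

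Let $\{i,i'\}=\{j-1,j\}$ with $i\ge1$. The functions with index $i$ depend on $y=y^{i\bmod2}$, and those with index $i'$ do not. If $y\ne\bar y_{w_i}$, move $y$ at unit speed straight towards $\bar y_{w_i}$. Then $\chi_i$ increases at rate $|\nabla\chi_i|$, $\eta_i$ increases at rate $2|y-\bar y_{w_i}|$, and $\bar\chi_i$ does not decrease. The term $R(|y|)$ does not increase, because $|\bar y_{w_i}|=1$. All coefficients in $V_\bs$ are nonnegative and $3+2\lambda\ge1$. Therefore
\begin{align}\label{eq:test}
\phi_i|\nabla\chi_i|+\frac{2\mu}Q\,\omega_j\bar\chi_{i'}\,|y-\bar y_{w_i}|<\frac{c_0}Q,
\end{align}
and this is trivial if $y=\bar y_{w_i}$. In particular, if $\tau\in Z_j$ and $\bar\chi_{i'}=1$, then $|y-\bar y_{w_i}|<\frac19$ and so $\chi_i=1$. We distinguish three cases.

\emph{Case 1: $\tau\in Z_1$.} Since $\bar\chi_0=1$, we get $\chi_1=1$. Here $\omega_1'=0$ and $R(|\tau|-Q)$ is nonincreasing in $\tau$. So $\partial_\tau V\le-\lambda'\le-1/(15Q)$, a contradiction.

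\emph{Case 2: $\tau\in Z_j$ with $j\ge2$.} If one of $\chi_{j-1},\chi_j$ is positive, then the corresponding $\bar\chi$ equals $1$. So the other $\chi$ equals $1$, and by the same argument so does the first. Thus $\chi_{j-1}=\chi_j\in\{0,1\}$. Since $\phi_{j-1}+\phi_j=1$ near $\tau$ and $\omega_j'(\tau)=0$, we get $\partial_\tau V=\pm\lambda'$, again a contradiction.

\emph{Case 3: $\tau\notin Z_j$.} Then $\tau>0$, and $\phi_i=1$ near $\tau$ for some $i\in\{j-1,j\}$ with $i\ge1$. By \eqref{eq:test} and the choice of $c_0$, $\chi_i\notin[\frac14,\frac34]$. By the choice of $\mu$,
\[
\left|\partial_\tau V-\lambda'(1-2\chi_i)-R'(\tau-Q)\right|\le\frac1{60Q}.
\]
If $\chi_i<\frac14$, then $\partial_\tau V\ge1/(60Q)$. If $\chi_i>\frac34$ and $i<Q$, then $R'(\tau-Q)=0$ and $\partial_\tau V\le-1/(60Q)$. Both are impossible, so $i=Q$ and $\chi_Q>\frac34$.
\end{proof}

\end{document}
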